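# Minimax Rates for Unpaired Cross-Domain Translation: Learning the Maps without Learning the Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Cycle-consistent models learn to translate between two domains from unpaired samples. For sufficiently smooth true generators, Chakraborty and Bartlett (2025) bound the Wasserstein-1 excess risk by $\tilde O(N^{-1/\max\{d,\tilde d\}})$, where $N$ is the smaller sample size and $d,\tilde d$ are the dimensions of the domains. We show that this rate is not minimax optimal. If both generators are $a$-Hölder with $a\ge1$, and $k=\min\{d,\tilde d\}\ge 4a$, the minimax risk from $N$ samples per domain is
$$N^{-\frac{k+2a}{k(k+2)}+o(1)}.$$
For $a>1$, this is polynomially smaller than the error $N^{-1/k}$ with which either distribution can be estimated. We also find the exponent for $k\le3$, and locate it within a factor $1+1/(2a)$ in the remaining dimensions. The upper bound uses ReLU generators and extends to Hölder discriminators of every order. It strictly improves the earlier exponent whenever both generators have smoothness above one.

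## 1 Introduction

CycleGAN (Zhu et al., 2017) trains two generators, one in each direction between two domains. A translation loss asks each generator to reproduce the distribution of its target domain, and a cycle loss asks the generators to invert each other.

Several works study its statistical error. Chakrabarty and Das (2022) assume smooth densities. Sun et al. (2024) obtain the rate $N^{-\alpha/(2d+3)}$ for network discriminators and transport maps of smoothness $\alpha\in(1,2)$. Closest to this paper, Chakraborty and Bartlett (2025) assume no densities, only that the two distributions are linked by generators of Hölder smoothness $\alpha,\tilde\alpha$. For discriminators of smoothness $\beta,\tilde\beta$, their Theorem 5 bounds the excess risk by $\tilde O(N^{-\varrho_0})$, where
$$\frac1{\varrho_0}=\max\Big\{2+\frac{\tilde d}{\alpha(\tilde\alpha\wedge\beta\wedge1)},\ 2+\frac{d}{\tilde\alpha(\alpha\wedge\tilde\beta\wedge1)},\ \frac d\beta,\ \frac{\tilde d}{\tilde\beta}\Big\}.\tag{1}$$

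The last two terms are the cost of estimating the two distributions, and they remain however smooth the generators are. A translator, though, need not estimate either distribution. It only has to find maps under which the two agree. This observation leads to the following contributions.

- Under the same assumptions and for the same risk, we construct ReLU generators whose exponent exceeds $\varrho_0$ for all $\alpha,\tilde\alpha>1$ and all $\beta,\tilde\beta,d,\tilde d$. The exponent involves only the smaller dimension.
- We prove lower bounds for arbitrary estimators. For the Wasserstein-1 loss and equal smoothness $a$, they match the upper bound when $k\ge4a$ or $k\le3$.
- We develop a closeness test that tolerates an unknown smooth deformation, and a moment-matching construction that shows its limits.

Our generators are selected by tests. We do not claim the new rate for the minimizer of the usual empirical objective.

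## 2 Background

### 2.1 Related Works

When the source distribution is known, learning a valid transport map is at least as hard as estimating the target (Balakrishnan, 2026). Smooth densities or generators then give rates of the type found by Liang (2021) and Stéphanovitch et al. (2023). In our problem both distributions are unknown and may be arbitrarily rough.

Testing equality of two distributions is cheaper than learning them (Batu et al., 2000; Valiant, 2011; Chan et al., 2014). We borrow collision statistics and the heavy/light lower-bound construction from that literature. Reweighting cells with a pilot sample is the flattening idea of Diakonikolas and Kane (2016), and the price of testing at high confidence is due to Diakonikolas et al. (2021). Do Ba et al. (2009) test in the Wasserstein metric scale by scale, and their sample complexity corresponds to the exponent $3/(2k)$ below. Their null hypothesis involves no unknown map.

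Removing the bias of a quadratic functional with several independent folds follows Newey and Robins (2018). Matching moments to hide a signal behind a smooth nuisance is familiar from variance estimation (Wang et al., 2008). The threshold "dimension equals four times smoothness" also occurs there; see Aronow and Lopatto (2026).

### 2.2 Notations

For a vector, $|x|$ is the maximum norm, and for a multi-index, $|j|$ is its order. We write $Pf=\int f\,dP$, $\|P-Q\|_{\mathcal D}=\sup_{f\in\mathcal D}|Pf-Qf|$, and $F_\sharp P$ for a push-forward. A dyadic number is one of $1,\frac12,\frac14,\dots$

The Hölder ball $\mathcal H^\alpha(\mathcal S_1,\mathcal S_2,C)$ consists of the maps $\mathcal S_1\to\mathcal S_2$ of $\alpha$-Hölder norm at most $C$. For integer $\alpha$, the derivatives of order $\alpha-1$ are Lipschitz. The class $\mathcal{RN}(L,W)$ consists of ReLU networks with depth at most $L$ and at most $W$ weights.

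Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the model parameters and on a small fixed $\epsilon>0$, but not on $N$ or the distributions. The symbol $\precsim$ also hides a factor $N^{C'\epsilon}$, with $C'$ independent of $\epsilon$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-A})$ for every $A$. Throughout the proofs, $N$ is large.

### 2.3 An Overview of CycleGANs

Let $\mu,\nu$ be distributions on $\mathcal X=[0,1]^d$ and $\tilde{\mathcal X}=[0,1]^{\tilde d}$. Put $\mathcal D=\mathcal H^\beta(\mathcal X,\mathbb R,1)$ and $\tilde{\mathcal D}=\mathcal H^{\tilde\beta}(\tilde{\mathcal X},\mathbb R,1)$. The excess risk of generators $G:\tilde{\mathcal X}\to\mathcal X$ and $F:\mathcal X\to\tilde{\mathcal X}$ is
$$\mathfrak R(G,F)=\|\mu-G_\sharp\nu\|_{\mathcal D}+\|\nu-F_\sharp\mu\|_{\tilde{\mathcal D}}+\lambda\int c(x,G\circ F(x))\,d\mu+\lambda\int\tilde c(y,F\circ G(y))\,d\nu .$$

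## 3 A Proof of Concept

The following count is informal and is not used in the proofs. Divide a $k$-dimensional support into $h^{-k}\gg N$ cells of side $h$. A map that is wrong at this resolution changes the number of collisions between the two samples by about $N^2h^k$. This signal exists even though most cells are empty.

Two effects compete with it. First, an $a$-smooth map can move $N$ separated points independently by $N^{-a/k}$, which changes the count by $N(N^{-a/k}/h)^2$. Second, searching over $h^{-k/a}$ degrees of freedom creates noise of size $\sqrt{Nh^{-k/a}}$. The signal dominates both when $h\gg N^{-\kappa}$, where
$$\kappa=\min\Big\{\frac{k+2a}{k(k+2)},\ \frac{3a}{(2a+1)k}\Big\}=\frac1k\Big(1+\frac{2(a-1)}{2+\max\{k,4a\}}\Big).\tag{2}$$

## 4 Theoretical Analyses

### 4.1 Assumptions and Main Results

We use the assumptions of Chakraborty and Bartlett (2025).

**A1.** We observe independent i.i.d. samples $X_1,\dots,X_n\sim\mu$ and $\tilde X_1,\dots,\tilde X_m\sim\nu$.

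**A2.** Some $G^\star\in\mathcal H^\alpha(\tilde{\mathcal X},\mathcal X,C)$ and $F^\star\in\mathcal H^{\tilde\alpha}(\mathcal X,\tilde{\mathcal X},\tilde C)$ satisfy $(X,F^\star(X))\overset d=(G^\star(\tilde X),\tilde X)$ for $X\sim\mu$ and $\tilde X\sim\nu$.

**A3.** The costs $c,\tilde c$ are nonnegative, Lipschitz, and zero on the diagonal.

Write
$$N=n\wedge m,\qquad k=d\wedge\tilde d,\qquad a=\alpha\wedge\tilde\alpha,\qquad b=\beta\wedge\tilde\beta.$$

**Theorem 1 (Main Theorem).** *Let $a\ge1$, let $\kappa$ be given by (2), and put*
$$\varrho=\min\Big\{b\kappa,\ \frac{a+b-1}{k+2a-2},\ \frac12,\ \frac ak\Big\}.$$
*For every $\epsilon>0$, there are randomized estimators $\hat G\in\mathcal{RN}(L_g,W_g)$ and $\hat F\in\mathcal{RN}(L_f,W_f)$ such that, uniformly under A1–3,*
$$\mathbb E\,\mathfrak R(\hat G,\hat F)\lesssim N^{-\varrho+\epsilon}.$$
*One can take $L_g,L_f\lesssim\log N$, $W_g\lesssim N^{\tilde d\varrho/(\alpha(b\wedge1))}\log N$ and $W_f\lesssim N^{d\varrho/(\tilde\alpha(b\wedge1))}\log N$.*

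For $n=m=N$, let $\mathfrak M_N=\inf\sup\mathbb E\,\mathfrak R(\hat G,\hat F)$. The supremum is over pairs $(\mu,\nu)$ satisfying A2. The infimum is over all estimators, which may be randomized and need not be smooth.

**Theorem 2 (Lower Bound).** *Let $\alpha=\tilde\alpha=a\ge1$, and let $C,\tilde C$ exceed a constant depending on $d,\tilde d,a$. Put $\bar\kappa=\kappa$ if $k\ge4a$, and $\bar\kappa=3/(2k)$ otherwise. For every $\epsilon>0$,*
$$\mathfrak M_N\gtrsim N^{-\bar\varrho-\epsilon},\qquad\bar\varrho=\min\Big\{b\bar\kappa,\ \frac{a+b-1}{k+2a-2},\ \frac12\Big\}.$$

### 4.2 Inference from the Main Results

**Comparison with (1).** The earlier exponent satisfies $\varrho_0\le\min\{b/k,\ a/(2a+k)\}$. For $a>1$, each term of $\varrho$ exceeds this minimum. Indeed, $b\kappa>b/k$, and the last two terms exceed $a/(2a+k)$. The second term exceeds $b/k$ if $b<k/2$, and is at least $1/2$ otherwise. Hence $\varrho>\varrho_0$. For $a=1$, we have $\varrho\ge\varrho_0$.

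**Optimality.** The two theorems give the same exponent whenever $k\ge4a$ and $b\le a(k+2)/(k+2a)$, since then $b\kappa\le a/k$. This includes every $b\le1$. The case $\beta=\tilde\beta=1$ is equivalent to the Wasserstein-1 loss.

**Corollary 3.** *In the setting of Theorem 2, with $\beta=\tilde\beta=1$, the minimax risk is as follows, up to a factor $N^{o(1)}$.*

| Dimension | $\mathfrak M_N$ |
|---|---|
| $k\le2$ | $N^{-1/2}$ |
| $k=3$ | $N^{-a/(2a+1)}$ |
| $k\ge4a$ | $N^{-(k+2a)/(k(k+2))}$ |
| $4\le k<4a$ | between $N^{-3/(2k)}$ and $N^{-3a/((2a+1)k)}$ |

*Proof.* We have $1/k\le\kappa\le a/k$. For $k\le2$, every term of $\varrho$ is at least $1/2$. For $k\ge3$, we have $\kappa\le3a/((2a+1)k)\le a/(k+2a-2)<1/2$, and the first two inequalities are equalities at $k=3$. Apply Theorems 1 and 2. ∎

For example, take $d=\tilde d=10$ and $a=2$. The rate improves from $N^{-1/10}$ to the optimal $N^{-7/60}$, while the number of weights falls from $\tilde O(N^{5/7})$ to $\tilde O(N^{7/12})$. In other regimes, such as very unequal dimensions, our networks can be larger than the earlier ones.

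**Remark 4 (Rough models).** For all $\alpha,\tilde\alpha>0$, each term $2+x$ in (1) can be replaced by $2\vee x$. Let $p$ be the largest of the four fractions in (1), and minimize the empirical risk over a fine finite net of the two Hölder balls. The risk is at most the net error plus twice the uniform deviation of the empirical risk. The discriminator classes, their compositions with the generators, and the two cycle-loss classes all have uniform entropy $O(\eta^{-p})$ at accuracy $\eta$ (Kolmogorov and Tikhomirov, 1961). Dudley's integral therefore gives the bound $O(N^{-1/(2\vee p)}\log N)$. Lemma 5 below converts the minimizers into networks.

## 5 Proof Overview of the Main Result

We keep $N$ observations from each sample, with empirical laws $\hat\mu,\hat\nu$. We describe the direction $F$; the other direction is symmetric. Lemmas 6–9 are proved in Appendix A, and Theorem 2 in Appendix B.

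By A2 and continuity, $F^\star$ and $G^\star$ are mutually inverse between $S=\operatorname{supp}\mu$ and $\tilde S=\operatorname{supp}\nu$, and push each law to the other. They are Lipschitz because $a\ge1$. Thus $S$, $\tilde S$ and their images under maps in the Hölder balls can each be covered by $O(r^{-k})$ cubes of side $r\le1$.

### 5.1 Approximation Error

Fix a finite $N^{-a-1}$-net, in the uniform norm, inside the product of the two Hölder balls. We call its elements *candidates*. Let $(G_0,F_0)$ be a candidate nearest to $(G^\star,F^\star)$. We select a candidate and then apply the following known result.

**Lemma 5** (Yarotsky, 2017; Chakraborty and Bartlett, 2025, Lemma 12). *For $\eta\le1/2$, a function in $\mathcal H^\alpha([0,1]^d,\mathbb R,C)$ is uniformly within $\eta$ of a ReLU network of depth $O(\log(1/\eta))$ with $O(\eta^{-d/\alpha}\log(1/\eta))$ weights.*

For dyadic $h$, a *family at scale $h$* consists of the functions $\phi_z=\phi((\cdot-z)/h)$, where $z$ runs over one residue class of $h\mathbb Z^{\tilde d}\cap\tilde{\mathcal X}$ modulo $4h$. The shape $\phi$ comes from a fixed finite list of smooth functions supported in $(-1,1)^{\tilde d}$. For a signed measure $P$, let $T_h(P)$ be the maximum of $\sum_z|P\phi_z|$ over these families.

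**Lemma 6.** *The list of shapes can be chosen so that, for all distributions $P,Q$ on $\tilde{\mathcal X}$ and all $r\in(0,1]$,*
$$\|P-Q\|_{\tilde{\mathcal D}}\lesssim r^b+\sum_{\text{dyadic }h\ge r}h^b\,T_h(P-Q).$$

### 5.2 Generalization Bounds

Put
$$h_*=N^{-\kappa},\qquad h_1=N^{-1/(k+2a-2)},\qquad s_h=\sqrt{h^{-k}/N}+N^{-a/k}/h.$$
Then $h_*\le N^{-1/k}\le h_1$. We aim for accuracy $t_h$ at scale $h$, defined as follows. For $h\ge h_1$, set $t_h=s_h$. On $[h_*,h_1)$, let $\log t_h$ be affine in $\log h$, with endpoint values $t=1$ at $h_*$ and $t=h_1^{a-1}$ at $h_1$.

**Lemma 7.** *We have $h^bt_h\le2N^{-\varrho}$ on $[h_*,1]$. For $h\in[h_*,h_1)$, write $t=t_h$, $K=h^{-k}$, $H=(th)^{-k/a}$ and $\theta=1\wedge(N/K)$. Then*
$$H\le K\wedge N,\qquad N^{-2a/k}h^{-2}\le\theta t^2,\qquad\sqrt{H(K\wedge N)}\le N\theta t^2.\tag{3}$$

For a candidate $(G,F)$, put $\zeta_h(x)=1\wedge(|G\circ F(x)-x|/h)$. The next lemma controls the coarse scales and the cycle loss.

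**Lemma 8.** *W.o.p., for all candidates and all dyadic $h\ge h_*$,*
$$T_h(F_\sharp\hat\mu-F_\sharp\mu)+T_h(\hat\nu-\nu)+|(\hat\mu-\mu)\zeta_h|\lesssim s_h\log^2N.$$

The main step is to control the fine scales, where the empirical laws are too inaccurate.

**Lemma 9.** *Let $h\in[h_*,h_1)$ be dyadic with $t=t_h\le N^{-\epsilon}$. Let $\ell_0$ be the smallest dyadic number at least $(th)^{1/a}$. There is a randomized test that, w.o.p., accepts $(G_0,F_0)$ and accepts only candidates satisfying*
$$T_h(F_\sharp\mu-\nu)\precsim t+\mu\zeta_{\ell_0}.$$

### 5.3 Proof of Theorem 1

Retain a candidate if it passes the following checks and their counterparts in the other direction:

1. $|G\circ F(X_i)-X_i|\le N^{-a}$ for every $i$.
2. $T_h(F_\sharp\hat\mu-\hat\nu)\le N^\epsilon s_h$ for every dyadic $h\ge h_1$.
3. Every test in Lemma 9 accepts it.

Work on the events of Lemmas 8 and 9. The pair $(G_0,F_0)$ is retained, because its cycle error on $S$ is $O(N^{-a-1})$ and $T_h(F_{0\sharp}\mu-\nu)\lesssim N^{-a-1}/h$.

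Consider any retained candidate. The first check and Lemma 8 give $\mu\zeta_h\precsim s_h$. At $h=1$, this and A3 bound the cycle loss by $\precsim N^{-1/2}+N^{-a/k}$.

We claim that $T_h(F_\sharp\mu-\nu)\precsim t_h$ at every dyadic $h\ge h_*$.

- For $h\ge h_1$, use the second check and Lemma 8.
- For $h<h_1$ with $t_h>N^{-\epsilon}$, use the trivial bound $T_h\lesssim1$.
- Otherwise, use Lemma 9. By (3), we have $\ell_0\ge h$ and $H\le Nt_h^2$. Hence $s_{\ell_0}\le\sqrt{H/N}+N^{-a/k}/h\le2t_h$.

Lemmas 6 and 7 now give $\mathfrak R(G,F)\precsim N^{-\varrho}$.

Choose the first retained candidate, or an arbitrary candidate if none is retained. Approximate its coordinates by Lemma 5 with $\eta=N^{-\varrho/(b\wedge1)}$, and clip the outputs to $[0,1]$ with ReLUs. Since candidates are uniformly Lipschitz, the risk changes by $O(\eta^{b\wedge1})$. The risk is bounded on the exceptional event. Rescaling $\epsilon$ completes the proof. ∎

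## 6 Conclusions

Under the standard smooth model, translating between two distributions can be polynomially easier than estimating either of them. For the Wasserstein-1 risk, we have determined the minimax exponent when $k\ge4a$ or $k\le3$.

Several questions remain open. Our bounds leave a gap for $4\le k<4a$, and we do not know whether the term $a/k$ is necessary for smoother discriminators. The lower bound treats equal sample sizes and equal generator smoothness. Finally, the estimator uses the smoothness parameters and an exhaustive search, so an efficient method with the same rate is still to be found.

## A Proofs from Section 5

### A.1 Proof of Lemma 6

Take a smooth $\chi\ge0$, supported in $(-1,1)^{\tilde d}$, whose integer translates sum to one. For $f\in\tilde{\mathcal D}$, let $p_z$ be its Taylor polynomial of degree $\lceil b\rceil-1$ at $z$. Put
$$f_h(y)=\sum_{z\in h\mathbb Z^{\tilde d}\cap\tilde{\mathcal X}}\chi\Big(\frac{y-z}h\Big)p_z(y).$$
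On $\tilde{\mathcal X}$, we have $|f-f_h|\lesssim h^b$ and
$$f_h-f_{2h}=\sum_{z,z'}\chi\Big(\frac{\cdot-z}h\Big)\chi\Big(\frac{\cdot-z'}{2h}\Big)(p_z-p_{z'}),$$
where $z'$ runs over the grid of spacing $2h$. In each nonzero term, $|z-z'|\le2h$. There, $p_z-p_{z'}$ has coefficients $O(h^b)$ in the variable $v=(y-z)/h$.

Take as shapes the functions $\chi(v)v^j$ and $\chi(v)\chi((v+i)/2)v^j$, for $|j|<b$ and $i\in\{-2,\dots,2\}^{\tilde d}$. Telescoping from $f_1$ proves the claim. ∎

### A.2 Proof of Lemma 7

An inequality between monomials in $h$ holds on an interval if it holds at both endpoints. Each summand of $h^bs_h$ is at most $h_1^{a+b-1}$ at $h_1$, and at most $N^{-1/2}\vee N^{-a/k}$ at $1$. On $[h_*,h_1)$, the endpoint values of $h^bt_h$ are $N^{-b\kappa}$ and $h_1^{a+b-1}$. This proves the first claim.

For (3), it suffices to prove
$$H\le K,\qquad N^{-2a/k}h^{-2}\le\min\{t^2,t^2N/K\},\qquad\sqrt{HK}\le Nt^2,\qquad\sqrt{HN}\le N^2t^2/K,$$
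since the second inequality implies $H\le N$. At $h_1$, these follow from $H=K=Nt^2\le N$ and $N^{-a/k}\le h_1^a$. At $h_*$, we have $t=1$ and $K\ge N$. They then reduce to $h^{k+2}\ge N^{-(k+2a)/k}$ and $HK^2\le N^3$, which are the two bounds in (2). ∎

### A.3 Proof of Lemma 8

On a set covered by $O(r^{-k})$ cubes of each side $r$, either generator ball has uniform entropy $O(\eta^{-k/a}\log(e/\eta))$ at accuracy $\eta$. To see this, round a Taylor polynomial on each covering cube of side $\eta^{1/a}$.

The first term of the lemma is an empirical process indexed by the functions $(\sum_z\pm\phi_z)\circ F$. The signed sums are bounded and $O(1/h)$-Lipschitz. To cover this class at accuracy $O(\eta)$, first approximate $F$ on $S$ within $h\eta$ by a member $F'$ of its ball. Then list the signs of the $O(h^{-k})$ functions $\phi_z$ that meet $F'(S)$. To cover the functions $\zeta_h$, also approximate $G$ within $h\eta$ on $F'(S)$. The second term requires only the signs.

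Thus all three classes have entropy $O\big((h^{-k}+(h\eta)^{-k/a})\log(e/(h\eta))\big)$. Put $\eta_0=N^{-a/k}/h$. The lemma is trivial if $\eta_0\ge1$. Otherwise, Dudley's integral bounds the expected suprema by a constant times
$$\eta_0+\sqrt{\frac{\log N}{N}}\Big(h^{-k/2}+\int_{\eta_0}^1(h\eta)^{-k/(2a)}d\eta\Big)\lesssim s_h\log^{3/2}N.$$
Here we used that the monomial $N^{-1/2}\eta(h\eta)^{-k/(2a)}$ is at most $s_h$ at both endpoints. The bounded differences inequality and a union bound over scales finish the proof. ∎

### A.4 Estimating a Penalized Quadratic Form

Put $L=\lceil\log^2N\rceil$. Consider $N^{O(1)}$ *cells* $z$, grouped into *blocks* by a bounded number of nested partitions. The coarsest partition is a single block $R$. Let $\mathbb V$ be a vector space of bounded dimension with Euclidean norms $|\cdot|_B$, such that $|v|_{B'}\lesssim|v|_B$ whenever $B'$ is a child of $B$. Fix $e\in\mathbb V$ with $|e|_R=1$, and fix $\theta\in(0,1]$.

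The data consist of $O(L)$ i.i.d. *folds*. Each fold gives pairs $(\hat M_z,\hat g_z)$ that are independent across cells. Here $\hat M_z$ is Poisson with mean $M_z$, and $\hat g_z$ is a random linear functional on $\mathbb V$ with mean $g_z$. Assume that for every $B\ni z$,
$$|g_z(v)|\lesssim M_z|v|_B,\qquad\operatorname{Var}\hat g_z(v)\lesssim M_z|v|_B^2.\tag{4}$$

Write $M_B=\sum_{z\in B}M_z$, define $\hat M_B$ likewise, and let $K_R=\#\{z:M_z>0\}$. Use the first fold to set
$$w_z=\frac1{\hat M_z+L},\qquad\rho_B=L\Big(\theta(\hat M_B+L)+\sqrt{\hat M_B+L}\Big).$$
By Poisson tail bounds, w.o.p. $\hat M+L\asymp M+L$ for all cells and blocks. We condition on such a first fold. Define
$$\Psi^{(1)}=\sum_zw_zg_z(e)^2,\qquad\Psi^{(2)}=\min_{(v_B)}\Big\{\sum_zw_z\,g_z\Big(e+\sum_{B\ni z}v_B\Big)^2+\sum_B\rho_B|v_B|_B^2\Big\}.$$

**Lemma 10.** *There are statistics such that, w.o.p.,*
$$|\hat\Psi^{(1)}-\Psi^{(1)}|\le\tfrac12\Psi^{(1)}+O(\sqrt{K_R}),\qquad|\hat\Psi^{(2)}-\Psi^{(2)}|\le\tfrac12\Psi^{(2)}+O(\sqrt{M_R}).$$

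*Proof.* The median of $L$ independent copies of a random variable is w.o.p. within two standard deviations of its mean. Primes on estimators denote independent copies.

The statistic $\sum_zw_z\hat g_z(e)\hat g_z'(e)$ has mean $\Psi^{(1)}$ and variance
$$\lesssim\sum_zw_z^2\big(M_z^2+M_zg_z(e)^2\big)\lesssim K_R+\Psi^{(1)}.$$
Taking a median proves the first claim. If $K_R=0$, all these quantities vanish.

For the second claim, we work from the finest blocks to the root. At each block $B$ we construct a positive semidefinite form $Q_B$ and an unbiased symmetric estimator $\hat Q_B$. This estimator uses only the cells of $B$ in $O(1)$ fresh folds, and satisfies
$$\mathbb E\|\hat Q_B-Q_B\|^2\lesssim M_B.\tag{5}$$
Matrices are written in a $|\cdot|_B$-orthonormal basis. Expectations are conditional on the folds frozen at earlier levels.

For a finest block, take $Q_B=\sum_{z\in B}w_z\,g_z\otimes g_z$. Let $\hat Q_B$ be the symmetric part of $\sum_{z\in B}w_z\,\hat g_z\otimes\hat g_z'$. Its mean squared error is $\lesssim\sum_{z\in B}w_z^2(M_z^2+M_z^3)\lesssim M_B$.

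Suppose (5) holds at $B$. Take the entrywise median $\bar Q_B$ of $L$ copies and freeze their folds. W.o.p., $\|\bar Q_B-Q_B\|\lesssim\sqrt{M_B}$, which is at most $\rho_B/2$. Hence $P_B=\rho_BI+\bar Q_B-Q_B$ lies between $\frac12\rho_BI$ and $\frac32\rho_BI$. The observable matrix
$$A=(\bar Q_B+\rho_BI)^{-1}=(Q_B+P_B)^{-1}$$
satisfies $\|A\|_{\rm op}\le2/\rho_B$ and $\|AQ_B\|_{\rm op}=\|I-AP_B\|_{\rm op}\le4$. Outside the good event, define $A=0$ if the inverse does not exist.

Put $Q_B^+=Q_B-Q_BAQ_B$. As a quadratic form,
$$Q_B^+(x)=\min_v\{Q_B(x+v)+P_B(v)\}.\tag{6}$$
Estimate it without bias by the symmetric part of $\hat Q_B-\hat Q_B'A\hat Q_B''$, using three fresh copies. If their errors are $\xi,\xi',\xi''$, the new error is the symmetric part of
$$\xi-\xi'AQ_B-Q_BA\xi''-\xi'A\xi''.$$
Its mean square is $\lesssim M_B+M_B^2/\rho_B^2\lesssim M_B$.

For a parent block, sum the forms $Q_B^+$ of its children, and sum their estimators. The errors are centered and independent, and the change of norm costs a constant. So (5) holds for the parent. The depth is bounded, so all constants remain bounded and $O(L)$ folds suffice.

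Unrolling (6) shows that $Q_R^+(e)$ is the minimum defining $\Psi^{(2)}$ with $P_B$ in place of $\rho_BI$. It therefore lies between $\frac12\Psi^{(2)}$ and $\frac32\Psi^{(2)}$. A final median estimates it within $O(\sqrt{M_R})$. ∎

### A.5 Proof of Lemma 9

It suffices to treat one family $(\phi_z)$. The open cubes $I_z=z+(-2h,2h)^{\tilde d}$ are disjoint. By (3), $\ell_0\ge h\vee N^{-1/k}$.

**Step 1: localization.** Partition $\tilde{\mathcal X}$ into dyadic cubes $R$ of side $\ell_0$. If $K\le N$, these are the only blocks. If $K>N$, refine them through $O(1/\epsilon)$ dyadic partitions, with successive side ratios at most $N^\epsilon$, down to the smallest dyadic side at least $N^{-1/k}$. For a block $B$ of side $\ell_B$, let $B^+$ be its $2\ell_B$-neighborhood in $\tilde{\mathcal X}$.

To each candidate $(G,F)$ and each $R$, we assign two objects by a deterministic rule.

- A box $U_R\subset\mathcal X$ of diameter $O(\ell_0)$, with corners in $\ell_0\mathbb Z^d$, that contains the $\ell_0$-neighborhood of $G(R^+)$ in $\mathcal X$.
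- A map $F_R$ in the Hölder ball of $F$, with $|F_R-F|\lesssim th$ on $U_R$.

By rounding a Taylor polynomial on $U_R$, we can choose $F_R$ from a list of size $N^{O(1)}$ depending only on $U_R$. Thus only $N^{O(1)}$ triples $(R,U_R,F_R)$ occur over all candidates. Since $t\le N^{-\epsilon}$, errors of order $th$ are smaller than $h$.

**Step 2: the test.** Let $J=\lceil a/\epsilon\rceil$. Let $\mathbb V$ consist of tuples $v=(v_0,(p_j)_{1\le|j|\le J})$, where $v_0\in\mathbb R$ and each $p_j$ is a polynomial on $\mathbb R^{\tilde d}$ of degree at most $aJ$. Set $e=(1,0)$ and
$$|v|_B^2=v_0^2+\sum_j\operatorname{avg}_{B^+}p_j^2,$$
with Lebesgue averages. This norm is equivalent to the supremum norm on $B^+$, uniformly in $B$.

Put $n_0=N/L^2$. For $z\in R$, define
$$M_z=n_0\big[\nu(I_z)+\mu(U_R\cap F_R^{-1}(I_z))\big],$$
$$g_z(v)=n_0v_0\Big(\int_{U_R}\phi_z\circ F_R\,d\mu-\nu\phi_z\Big)-n_0\sum_j\int p_j\,h^{|j|}\partial^j\phi_z\,d\nu.$$

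Cut $O(L)$ folds with independent Poisson$(n_0)$ sizes from each sample. W.o.p. there are enough observations, so we may analyze the folds as independent Poisson processes. Replacing $n_0\mu$ and $n_0\nu$ by these processes gives $\hat M_z$ and $\hat g_z$. For a fixed triple, these pairs are independent across $z$ and satisfy (4).

Let $\Psi_R$ be $\Psi^{(1)}$ if $K\le N$, and $\Psi^{(2)}$ otherwise. Accept the candidate if
$$\sum_R\hat\Psi_R\le N^{1+3a\epsilon}\theta t^2.$$

W.o.p., Lemma 10 holds for all triples at once. For every candidate, $\sum_RM_R\lesssim N$, because $x\in U_R$ and $F_R(x)\in I_z$ imply $|F(x)-z|\le3h$. For the same reason, cells of positive mass lie within $3h$ of $F(S)\cup\tilde S$. So there are $O(K)$ such cells, and $O(\ell^{-k})$ blocks of side $\ell$ with positive mass. By Cauchy–Schwarz and (3), the additive errors in Lemma 10 sum to $O(\sqrt{H(K\wedge N)})=O(N\theta t^2)$. Therefore
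$$\Big|\sum_R\hat\Psi_R-\sum_R\Psi_R\Big|\le\frac12\sum_R\Psi_R+O(N\theta t^2).\tag{7}$$

**Step 3: $(G_0,F_0)$ is accepted.** For this candidate, $G^\star(R^+)\subset U_R$. The map $u=(F_R-F^\star)\circ G^\star$ has bounded $a$-Hölder norm and satisfies $|u|\lesssim th$ wherever $G^\star\in U_R$. On $\tilde S$, we have $F_R\circ G^\star(y)=y+u(y)$. Since $\mu=G^\star_\sharp\nu$ and $\phi_z$ is supported within $h$ of $z$,
$$g_z(e)=n_0\int_{I_z}\big[\phi_z(y+u(y))-\phi_z(y)\big]\,d\nu(y).\tag{8}$$
If $K\le N$, this gives $|g_z(e)|\lesssim tM_z$. Hence $\sum_R\Psi_R\lesssim Nt^2$, and (7) shows acceptance.

Now let $K>N$. Let $u_B$ be the Taylor polynomial of $u$ of degree $\lceil a\rceil-1$ at the center of $B$, so that $|u-u_B|\lesssim\ell_B^a$ on $B^+$. Put
$$x_B=\big(0,((u_B/h)^j/j!)_j\big),\qquad v_R=x_R,\qquad v_B=x_B-x_{\text{parent}(B)}.$$
On blocks of zero mass, set $v_B=0$ instead; this changes no residual. Since $u_B/h$ is bounded on $B^+$, we have $|v_B|_B\lesssim N^{a\epsilon}\ell_B^a/h$.

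Taylor's formula for $\phi_z$ in (8) gives
$$\Big|g_z\Big(e+\sum_{B\ni z}v_B\Big)\Big|\lesssim M_z\big(N^{-a/k}/h+t^{J+1}\big)\lesssim M_zN^{-a/k}/h.$$
By (3), the residuals contribute $O(N^{1-2a/k}h^{-2})=O(N\theta t^2)$ to $\sum_R\Psi_R$. By Cauchy–Schwarz, the penalties on blocks of side $\ell$ contribute at most a constant times
$$L^2N^{2a\epsilon}\,\frac{\ell^{2a}}{h^2}\Big(\theta N+\sqrt{N\ell^{-k}}\Big).$$
We have $\ell^{2a}h^{-2}\theta N\lesssim N\theta t^2$. The monomial $\ell^{2a}h^{-2}\sqrt{N\ell^{-k}}$ is $O(\sqrt{NH})$ at $\ell=\ell_0$, and $O(N^{1-2a/k}h^{-2})$ at the finest side. Both are $O(N\theta t^2)$ by (3). Thus $\sum_R\Psi_R\lesssim L^2N^{1+2a\epsilon}\theta t^2$, and (7) again shows acceptance.

**Step 4: accepted candidates are accurate.** By (7), acceptance implies $\sum_R\Psi_R\precsim N\theta t^2$. Take minimizers $v_B$ if $K>N$, and $v_B=0$ otherwise. By (4) and Cauchy–Schwarz,
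$$\begin{aligned}\sum_z|g_z(e)|&\lesssim\sum_z\Big|g_z\Big(e+\sum_{B\ni z}v_B\Big)\Big|+\sum_BM_B|v_B|_B\\&\le\Big(\sum_R\Psi_R\Big)^{1/2}\Big(\sum_{z:M_z>0}\frac1{w_z}+\sum_B\frac{M_B^2}{\rho_B}\Big)^{1/2}\precsim Nt.\end{aligned}$$
The last step holds because the final bracket is $O(N+LK+N/\theta)=O(LN/\theta)$.

Divide by $n_0$. Replacing $F_R$ by $F$ on $U_R$ changes the resulting sum by $O(t)$. It remains to count points $x\notin U_R$ with $\phi_z(F(x))\ne0$ for some $z\in R$. For these points $F(x)\in R^+$, so $|G\circ F(x)-x|\ge\ell_0$. The supports of the $\phi_z$ are disjoint, so their total contribution is $O(\mu\zeta_{\ell_0})$. ∎

## B Proof of Theorem 2

By symmetry, assume $b=\tilde\beta$. We bound $\|\nu-\hat F_\sharp\mu\|_{\tilde{\mathcal D}}$ from below. We may take $d=\tilde d=k$: identify $[0,1]^k$ with a face of each domain, and extend maps and test functions by coordinate projection.

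Let $\sigma(x)=(1-x_1,x_2,\dots,x_k)$. Call a smooth diffeomorphism $T$ of the cube *small* if $T-\mathrm{id}$ is supported in disjoint open cubes and, on each such cube of side $r$,
$$|\partial^j(T^{\pm1}-\mathrm{id})|\le C_0r^{a-|j|}\qquad(|j|\le a+1).$$
Here $C_0$ is a sufficiently large constant depending only on $k,a$. Such maps have $a$-Hölder norm bounded in terms of $k,a$. Within one cube, this follows by interpolation; between cubes, use that all derivatives of the displacement vanish on their boundaries. Hence A2 holds if $\nu=T_\sharp\mu$ or $\nu=(\sigma\circ T)_\sharp\mu$ with $T$ small.

Fix a nonzero smooth bump $0\le A\le1/2$ supported in $(-1,1)^k$. Put
$$\psi(x)=A(x+e_1)-A(x-e_1),\qquad\Phi(x)=\int_{-1}^1A(x+se_1)\,ds.$$
Then $\partial_1\Phi=\psi$, $\int\psi=0$ and $|\psi|\le1/2$. A subscript $z$ denotes evaluation at $(x-z)/h$. For $|\gamma|\le h^{a-1}$, the map
$$x\mapsto x+\gamma h\,\Phi_z(x)e_1\tag{9}$$
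is small and has Jacobian determinant $1+\gamma\psi_z$. It therefore pushes the density $1+\gamma\psi_z$ to the density $1$.

### B.1 The Smooth-Density Bound

This is the classical argument; compare Liang (2021). Take $\asymp h^{-k}$ interior points $z$ with spacing $4h$. Let $\mu$ be uniform, and let $\nu$ have density $1+\gamma\sum_zs_z\psi_z$, where $s_z=\pm1$ and $\gamma=c_0(Nh^k)^{-1/2}$ for a small constant $c_0$. If $h\ge h_1$, then $\gamma\le h^{a-1}$, so (9) verifies A2.

For any estimate $\nu'$, including $\hat F_\sharp\mu$, we have $\|\nu-\nu'\|_{\tilde{\mathcal D}}\gtrsim h^b\sum_z|(\nu-\nu')\psi_z|$. Flipping one sign changes $\nu\psi_z$ by $\asymp\gamma h^k$. The corresponding laws of the data have Kullback–Leibler divergence $O(N\gamma^2h^k)=O(c_0^2)$. Assouad's lemma gives $\mathfrak M_N\gtrsim h^b\gamma$. Taking $h=h_1$ and $h=1/8$ yields
$$\mathfrak M_N\gtrsim N^{-(a+b-1)/(k+2a-2)}\vee N^{-1/2}.\tag{10}$$

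### B.2 Hiding a Reflection

Partition $\{x_1\le1/2\}$ into dyadic *blocks* $B$ of side $\ell\ge32h$. In each block, take the grid of spacing $32h$ through its center. The *sites* of the block are the grid points within $\ell/4$ of the center. There are $\asymp M:=(\ell/h)^k$ of them. Put $\psi_z^\circ=\psi_z-\psi_z\circ\sigma$.

Draw a uniform sign $\omega$. Our priors specify the measures separately on each $B\cup\sigma B$. On a *light* block, the densities of $\mu$ and $\nu$ are
$$1+\sum_{z\in B}s_z\psi_z^\circ\qquad\text{and}\qquad1+\omega\sum_{z\in B}s_z\psi_z^\circ,$$
with independent uniform signs $s_z$. A block is *empty* if neither sample meets $B\cup\sigma B$. In the next lemma, $\mu$ and $\nu$ may be finite measures.

**Lemma 11.** *Suppose that:*

1. *The laws of the data given $\omega=1$ and $\omega=-1$ have total variation distance $o(1)$.*
2. *The expected fraction of empty blocks is at least $1/2$.*
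3. *Given $\omega$ and the data, the blocks are independent. Each empty block is light with a fixed probability $\pi_0$, and then has independent uniform signs.*

*Then every estimator satisfies $\mathbb E\|\nu-\hat F_\sharp\mu\|_{\tilde{\mathcal D}}\gtrsim\pi_0h^b$.*

*Proof.* Let $\mathcal I$ be the set of sites in empty light blocks. For a small constant $c_0$, the function $f=c_0h^b\omega\sum_{z\in\mathcal I}s_z\psi_z^\circ$ belongs to $\tilde{\mathcal D}$. Average first over these signs, and then over which empty blocks are light. This gives
$$\mathbb E\big[\nu f-\mu(f\circ\hat F)\big]=c_0h^b\pi_0\,\mathbb E\sum_{z\text{ in empty blocks}}\Big[\int(\psi_z^\circ)^2dx-\omega\int\psi_z^\circ\,(\psi_z^\circ\circ\hat F)\,dx\Big].$$
The first integrals have expected sum $\gtrsim1$ by condition 2. The sum of the second integrals is bounded by one, and depends only on the data and the estimator's randomization. By condition 1, its product with $\omega$ has mean $o(1)$. ∎

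### B.3 The Bound $N^{-3b/(2k)}$

We adapt the heavy/light construction from closeness testing. Take $\ell=32h$, $\ell^{-k}\asymp N^{3/2+\epsilon}$ and $p=N\ell^k$. Independently, each block is light with probability $1-p$. Otherwise it is *heavy*, and both densities equal $1/p$ on $B\cup\sigma B$.

The two measures have the same mass $Z\in[1,1/p]$, and $Z\le3$ except with exponentially small probability. After normalization they satisfy A2, since $\nu$ is either $\mu$ or $\sigma_\sharp\mu$.

Observe Poisson processes with intensities $2N\mu$ and $2N\nu$. Consider an outcome with $j$ points in one set $B\cup\sigma B$. Relative to the heavy law, the light law has density $e^{8-8p}p^j$ times an average of products of $j$ factors in $[1/2,3/2]$. This does not depend on $\omega$ when $j\le1$. Both mixture densities are at least $p$, and $j$ is Poisson$(8)$ under the heavy law. So the $\chi^2$-divergence per block is
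$$\lesssim p^{-1}\,\mathbb E\big[(3p/2)^{2j}\mathbf 1\{j\ge2\}\big]\lesssim p^3.$$
The sum over blocks is $O(N^3\ell^{2k})=o(1)$. The other two conditions of Lemma 11 also hold, with
$$\pi_0=\frac{(1-p)e^{-8p}}{(1-p)e^{-8p}+pe^{-8}}\ge\frac12.$$

Except with exponentially small probability, each process supplies $N$ i.i.d. observations from its normalized measure. Apply any estimator to these observations. The unnormalized loss is $Z$ times the normalized loss, and is always $O(1/p)$. Hence
$$\mathfrak M_N\gtrsim h^b\asymp N^{-(3/2+\epsilon)b/k}.\tag{11}$$

### B.4 The Sharp Bound for $k\ge4a$

Take $\ell^{-k}\asymp N^{1+\epsilon}$ and $h=\ell^{(k+2a)/(k+2)}/32$. Then
$$h/\ell^a\asymp\sqrt M,\qquad Mh^{a-1}\asymp M^{1/2-a/k}\ge M^{1/4}.\tag{12}$$
Fix an integer $q>1/\epsilon$.

A *configuration* on $B$ is a pair $v=(v^+,v^-)$ of functions. It gives $\mu$ the density $p^+$ on $B$ and $p^-\circ\sigma$ on $\sigma B$, where
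$$p^\pm=1+v^\pm-\operatorname{avg}_Bv^\pm.$$
Call $v$ *movable* if $p^\pm\ge0$ and a small diffeomorphism supported in $B$ pushes $p^+$ to $p^-$. Let $D_z=(\psi_z,-\psi_z)$, and let $\Lambda$ be the law of the light configuration $\sum_zs_zD_z$. A polynomial in $v$ means a polynomial in finitely many linear functionals of $v$.

**Lemma 12 (Moment Matching).** *There is a finitely supported signed measure $\Xi$ on movable configurations, with total variation $\|\Xi\|\lesssim(\log M)^q$, such that $\Xi f=\Lambda f$ for every polynomial $f$ of degree at most $q$.*

*Proof.* The mean $\Lambda f$ is the sum of the coefficients of $\prod_zs_z^{j_z}$ in $f(\sum_zs_zD_z)$, over all even $j_z$ with $\sum_zj_z\le q$. Fix one such multi-index. Put
$$I=\{z:j_z>0\},\qquad r_z=\ell\wedge\min_{z'\in I\setminus\{z\}}|z-z'|\ \ge32h.$$
The open cubes of radius $r_z/4$ about the points $z\in I$ are disjoint and lie in $B$.

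Write $g_j$ for the homogeneous part of degree $j$ of a polynomial $g$. The chosen coefficient is obtained from $f(\sum_{z\in I}v_z)$ by applying $g\mapsto g_{j_z}(D_z)$ in each variable $v_z$. We represent each of these functionals by a signed measure, and then take the product measure.

By Vandermonde inversion, $g_j(v)$ is a fixed linear combination of the values $g(\xi v)$ at $q+1$ points $\xi\in[1/2,1]$. So it suffices to express $g_j(D_z)$ as a combination of values $g_j(v_i)$, provided that we verify movability for the multiples $\xi v_i$.

Put $M'=M/(4^{k+1}q)$. The components of each $v_i$ below take values in $[0,2M']$, have equal integrals, and vanish farther than $2h$ from $z$. Their averages over $B$ are at most $1/(2q)$. Thus every resulting configuration has $p^\pm=c'+\sum_{z\in I}v_z^\pm$ with a common constant $c'\ge1/2$.

*Sites with $j_z=2$: translations.* Let $P=\lceil h/r_z^a\rceil$, $\tau=h/P$, and
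$$\bar A=\frac1P\sum_{i=1}^PA_z\big(\cdot+(2i-1-P)\tau e_1\big).$$
Telescoping gives $\bar A(\cdot+\tau e_1)-\bar A(\cdot-\tau e_1)=\psi_z/P$. Put $v_1=M'(\bar A(\cdot+\tau e_1),\bar A(\cdot-\tau e_1))$. Let $v_2$ be $v_1$ with its components exchanged, and let $v_0=(v_1+v_2)/2$. Then $v_{1,2}=v_0\pm\frac{M'}{2P}D_z$, so
$$g_2(D_z)=\frac{2P^2}{M'^2}\big[g_2(v_1)+g_2(v_2)-2g_2(v_0)\big].$$
By (12), the total variation used is $O(M^{-1}(\ell/r_z)^{2a})$.

The components of each $\xi v_i$ differ by a translation of $0$ or $\pm2\tau e_1$. Take a smooth function $\Theta$, supported in $(-1/4,1/4)^k$, that equals $x_2$ near $[-1/8,1/8]^k$. The field $Y=(\partial_2\Theta,-\partial_1\Theta,0,\dots,0)$ is divergence-free. The flow of $Y((\cdot-z)/r_z)$ for time $\pm2\tau$ therefore preserves the constant background. It performs the required translation, because $2h+2\tau\le r_z/8$. The derivatives of order $j$ of its displacement are $O(\tau r_z^{-|j|})$, and $\tau\le r_z^a$. So the flow is small.

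*Sites with $j=j_z\ge4$: local deformations.* Let $\mathbf 1_z$ be the indicator of the cube of radius $2h$ about $z$. Put $\gamma=h^{a-1}/q$ and
$$v_i=M'(\mathbf 1_z,\mathbf 1_z)+i\gamma M'D_z\qquad(0\le i\le j).$$
Taking a $j$-th finite difference gives
$$g_j(D_z)=\frac1{j!\,(\gamma M')^j}\sum_{i=0}^j(-1)^{j-i}\binom ji\,g_j(v_i).$$
By (12), the total variation used is $O(M^{-j/4})=O(M^{-1})$. On this cube, the two densities are a common multiple of $1\pm\gamma'\psi_z$, with $0\le\gamma'\le h^{a-1}$. One map of the form (9), followed by the inverse of another, carries the first density to the second. This composition is small.

The local maps have disjoint supports, so every configuration in the product measure is movable. Let $\Xi$ be the sum of the product measures over all the multi-indices, with $I=\emptyset$ contributing the point mass at $0$. Then $\Xi f=\Lambda f$. Since $2a\le k/2$,
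$$\|\Xi\|\lesssim\sum_{|I|\le q}M^{-|I|}\prod_{z\in I}(\ell/r_z)^{k/2}.$$

Join each point of $I$ to its nearest neighbor, breaking ties by a fixed order on pairs. This produces a forest in which each edge is chosen at most twice. Hence the product above is at most $\prod_{\text{edges}}(\ell/|z-z'|)^k$. For every site $z$,
$$\sum_{z'\ne z}(\ell/|z-z'|)^k\lesssim M\log M.$$
For each of the boundedly many labeled forests, sum over the positions of the vertices by removing leaves one at a time. Each root contributes $O(M)$, and each other vertex contributes $O(M\log M)$. This gives $\|\Xi\|\lesssim(\log M)^q$. ∎

**The priors.** Give each block a configuration and an *orientation* $o=\pm1$. On $B\cup\sigma B$, set $\nu=\mu$ if $o=1$, and $\nu=\sigma_\sharp\mu$ if $o=-1$. Given $\omega$, draw the blocks independently from
$$\Pi_\omega=\frac1{2\|\Xi\|}\Big[(\Lambda+|\Xi|-\Xi)\otimes\delta_\omega+|\Xi|\otimes\delta_{-\omega}\Big].$$
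This is a probability measure because $\Xi1=1$. Its component $\Lambda\otimes\delta_\omega$ is the light law, with weight $\pi_0=1/(2\|\Xi\|)\gtrsim(\log N)^{-q}$. Both measures assign mass $2\ell^k$ to each $B\cup\sigma B$, so they are distributions.

Every block whose orientation differs from $\omega$ is movable, say by $T_B$. Using $T_B$ on $B$ and $\sigma\circ T_B^{-1}\circ\sigma$ on $\sigma B$ pushes $\mu$ to $\sigma_\sharp\mu$ there. Glue these maps, using the identity elsewhere, to obtain a small map $T$. Then $\nu=T_\sharp\mu$ if $\omega=1$, and $\nu=(\sigma\circ T)_\sharp\mu$ if $\omega=-1$. Thus A2 holds throughout both priors.

**Indistinguishability.** The likelihood of the $2N$ observations factors over blocks. For a fixed orientation, the factor of $B$ is a polynomial in its configuration, of degree at most the number of observations in $B\cup\sigma B$. By Lemma 12, $\Pi_\omega$ integrates polynomials of degree at most $q$ against $|\Xi|/(2\|\Xi\|)$ in each orientation, whatever the value of $\omega$.

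The two marginal likelihoods therefore agree whenever every set $B\cup\sigma B$ contains at most $q$ observations. The probability that this fails is at most
$$\ell^{-k}(4N\ell^k)^{q+1}\lesssim N^{1-\epsilon q}=o(1).$$
The fraction of nonempty blocks is $O(N^{-\epsilon})$. An empty block contributes the factor $1$ to the likelihood, so its posterior equals its prior. All the conditions of Lemma 11 hold, and
$$\mathfrak M_N\gtrsim\pi_0h^b\gtrsim N^{-(1+\epsilon)b\kappa}(\log N)^{-q}.\tag{13}$$

Combining (10), (11) and (13), and rescaling $\epsilon$, proves Theorem 2. ∎
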